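\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}_h}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\dv}{div}

\title{Convergence of finite element shape gradients of Dirichlet eigenvalues
by a weighted energy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Hu estimated the error of linear finite element approximations to the
volume and boundary shape gradients of a simple Dirichlet Laplace eigenvalue.
Their proofs rest on the stability of the Ritz projection in $W^{1,4}$ and
$W^{1,\infty}$. We replace this theory by one elementary weighted energy
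inequality. For quasi-uniform meshes on a Lipschitz polygon or polyhedron, the
volume formula has error $O(h^2)$ for $H^2$ velocity fields if the eigenfunction
is in $W^{2,4}$. If the domain is convex and the eigenfunction is in
$W^{2,\infty}$, the boundary formula has error $O(h)$, with no logarithm. Over
Lipschitz fields, the worst error of the volume formula has exact order $h$.
Hence the bound $O(h^{2s})$ stated by Zhu and Hu for such fields is true for
$s\le1/2$ and false for $s>1/2$. For $1/2<s\le1$ we prove it for $W^{2,\infty}$
fields on $H^{1+s}$-regular domains.
\end{abstract}

\section{Introduction}

Gradient methods in shape optimization are driven by the Eulerian derivative of
the objective along a velocity field $\V$. This derivative is an integral over
the domain and, for a sufficiently regular state, also an integral over the
boundary \cite{DZ,Henrot}. The two expressions no longer agree when a finite
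element solution is inserted. For source problems and smooth enough fields,
Hiptmair, Paganini and Sargheini \cite{HPS} showed that the volume expression
is in general the more accurate one.

Zhu and Hu \cite{ZH} studied the question for Laplace eigenvalues. For a simple
Dirichlet eigenpair $(\lambda,u)$ and linear elements, their main result
\cite[Theorem 3.2]{ZH} states two bounds for the error $\E(\V)$ of the volume
formula:
\begin{align}
|\E(\V)|&\le Ch^{2s}|\V|_{W^{1,\infty}}
   &&\text{if } u\in H^{1+s}(\Omega),\ 0<s\le1,\label{ZH1}\\
|\E(\V)|&\le Ch^{2}\|\V\|_{H^2}
   &&\text{if } u\in W^{2,4}(\Omega).\label{ZH2}
\end{align}
(See Remark \ref{rem} on the constants and norms.) For the boundary formula
they obtain the order $h|\log h|^{1-1/d}$ in dimension $d=2,3$, when $\Omega$
is convex and $u\in W^{2,\infty}(\Omega)$ \cite[Theorem 3.4]{ZH}. The hard part
of their proofs is imported. It is the $W^{1,4}$ and $W^{1,\infty}$ stability of
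the Ritz projection, which goes back to Rannacher and Scott \cite{RS} and is the
subject of \cite[Chapter 8]{BS}. They also use operator interpolation in
negative norms, a discrete Sobolev inequality for $d=2$, and explicit Sobolev
constants and a discrete inf-sup condition in $W^{1,3}$ for $d=3$.

In this paper none of these tools is used. The main observation is that
\eqref{ZH2} needs no $L^p$ bound for $\nabla(u-u_h)$ with $p>2$. It only needs
the integral of $|\nabla(u-u_h)|^2$ against the $H^1$ function $|\D\V|$. The
element averages of an $H^1$ function lie below a weight that varies on the
coarse scale $h^{1/3}$, and such a weight can be handled with a single test
function (Lemma \ref{weighted}). With an affine weight, the same lemma gives the
boundary estimate without the logarithm. Both dimensions are treated at once.

On a convex domain we quote only textbook facts: interpolation, inverse and
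Sobolev inequalities, convergence of the discrete eigenvalues, and $H^2$
regularity. The statements \eqref{ZH1} and \eqref{ZH2} also allow nonconvex
domains, although the $L^2$ and $W^{1,4}$ estimates quoted in \cite{ZH}
presuppose full elliptic regularity. The Appendix covers these domains by a
third application of the same lemma and classical corner regularity. We thus
prove \eqref{ZH2}, and \eqref{ZH1} for $s\le1/2$, on every Lipschitz polygon or
polyhedron. \emph{For $s>1/2$, estimate \eqref{ZH1} is false.} We disprove it,
and recover its rate for $W^{2,\infty}$ fields on $H^{1+s}$-regular domains.

Several of the techniques are classical. Lemma \ref{eig} follows Strang and Fix
\cite{SF}. Lemma \ref{weighted} is a weighted form of the superapproximation
argument of Nitsche and Schatz \cite{NS}. Estimating the flux by duality on a
boundary strip is the method of Melenk and Wohlmuth \cite{MW}. That paper and
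\cite{HMW,PW} use weights given by the distance to the boundary, and obtain
flux estimates for linear elements up to logarithms. The double duality in the
Appendix, and the resulting estimate \eqref{AN} on nonconvex domains, are due
to Horger, Melenk and Wohlmuth \cite[Theorem 4.1]{HMW}. Our lower bound
quantifies the known fact that discrete shape derivatives respond to interior
deformations \cite{EHLW}.

Section 2 fixes the setting and proves the auxiliary estimates. Section 3
treats the volume and boundary formulas, first for simple and then for multiple
eigenvalues. Section 4 concludes.

\section{Problem formulation}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz polygon or
polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\Omega)$, and $\|\cdot\|_S$ for the norm of $L^2(S)$. Other norms
are over $\Omega$ unless indicated. The eigenvalue problem is
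\[
u\in H^1_0(\Omega),\quad\|u\|=1,\qquad
(\nabla u,\nabla v)=\lambda(u,v)\quad\forall v\in H^1_0(\Omega).
\]
Until Section \ref{multiple}, $\lambda=\lambda_k$ is simple. For
$f\in L^2(\Omega)$, let $Tf\in H^1_0(\Omega)$ solve $-\Delta Tf=f$. If $\Omega$
is convex, then $\|Tf\|_{H^2}\le C\|f\|$ \cite{Grisvard}.

\subsection{\emph{A priori} estimates for the eigenpair and the Ritz projection}

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions on a shape-regular, quasi-uniform simplicial mesh of size $h$, where
$h\le1$ is sufficiently small. The constants $c,C>0$ may depend on $\Omega$,
the mesh constants, the regularity exponents and the eigenpair. They never
depend on $h$ or $\V$.

Let $I_h$ be nodal interpolation. For an element $K$, $2\le p\le\infty$ and an
affine function $q$, we have \cite[Chapter 4]{BS}
\begin{gather}
\|v-I_hv\|_{L^p(K)}+h\|\nabla(v-I_hv)\|_{L^p(K)}
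   \le Ch^2\|\D^2v\|_{L^p(K)},\label{interp}\\
h\|\nabla q\|_{L^\infty(K)}\le C\|q\|_{L^\infty(K)}
   \le C|K|^{-1/2}\|q\|_K.\label{inverse}
\end{gather}
The Ritz projection $P_h:H^1_0(\Omega)\to V_h$ is the orthogonal projection for
$(\nabla\cdot,\nabla\cdot)$. For $z=Tf$, $v\in H^1_0(\Omega)$ and $v_h\in V_h$,
orthogonality gives
\begin{equation}\label{dual}
(f,v-P_hv)=(\nabla(z-P_hz),\nabla(v-v_h)).
\end{equation}

Let $(\lambda_{j,h},u_{j,h})$ be the Galerkin eigenpairs in $V_h$, ordered
increasingly and $L^2$-orthonormal. By density and the min-max principle,
$P_hu\to u$ and $\lambda_{j,h}\to\lambda_j$ for each $j$ \cite{SF}. Put
$(\lambda_h,u_h)=(\lambda_{k,h},u_{k,h})$ with $(u,u_h)\ge0$, and
\[
e=u-u_h,\qquad \xi=P_hu-u_h,\qquad \delta=\|u-P_hu\|.
\]

\begin{lemma}\label{eig}
We have $|\lambda-\lambda_h|+\|e\|+\|\nabla\xi\|+\|\nabla e\|^2\le C\delta$.
\end{lemma}

\begin{proof}
The two eigenvalue equations give
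\begin{equation}\label{coef}
(\lambda_{j,h}-\lambda)(P_hu,u_{j,h})=\lambda(u-P_hu,u_{j,h}).
\end{equation}
For $j\ne k$ we have $|\lambda_{j,h}-\lambda|\ge c$. By Bessel's inequality,
$P_hu$, and hence $u$, lies within $C\delta$ of the span of $u_h$. With
$t=(u,u_h)\in[0,1]$ this gives $\|e\|^2=2(1-t)\le2(1-t^2)\le C\delta^2$. In
particular $(P_hu,u_h)\to1$, so \eqref{coef} with $j=k$ gives
$|\lambda-\lambda_h|\le C\delta$. Finally,
\[
\|\nabla\xi\|^2=(\lambda u-\lambda_hu_h,\xi)\le C\delta^2,\qquad
\|\nabla(u-P_hu)\|^2=\lambda(u,u-P_hu)\le\lambda\delta.\qedhere
\]
\end{proof}

The next lemma is our main tool.

\begin{lemma}\label{weighted}
Let $\sigma>0$ be Lipschitz on $\overline\Omega$ with
$h|\nabla\sigma|\le\sigma$, and put $\sigma'=\|\nabla\sigma\|_{L^\infty(K)}$ on
each element $K$. Then $\max_K\sigma\le3\min_K\sigma$ and, with $C$ independent
of $\sigma$,
\[
\|\sigma\nabla P_h\zeta\|\le C\|\sigma\nabla\zeta\|+C\|\sigma'P_h\zeta\|
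\qquad\forall\zeta\in H^1_0(\Omega).
\]
\end{lemma}

\begin{proof}
The first claim holds because $|\nabla\log\sigma|\le1/h$. Let $v=P_h\zeta$ and
$\chi=I_h(\sigma^2v)\in V_h$. For fixed $x\in K$, the function
$\chi-\sigma(x)^2v$ is affine on $K$. Its value at a vertex $y$ is
$(\sigma(y)^2-\sigma(x)^2)v(y)$, of modulus at most
$4h\sigma'\sigma(x)\|v\|_{L^\infty(K)}$. By \eqref{inverse},
\[
\nabla\chi=\sigma^2\nabla v+\sigma R,\qquad\|R\|\le C\|\sigma'v\|.
\]
Put $X=\sigma\nabla v$ and $Y=\sigma\nabla\zeta$. The equation
$(\nabla(v-\zeta),\nabla\chi)=0$ reads $\|X\|^2=(X,Y-R)+(Y,R)$. Hence
$\|X\|\le2(\|Y\|+\|R\|)$.
\end{proof}

We state the usual energy estimate in a form that remains valid at reentrant
corners and edges.

\begin{lemma}\label{rho}
There is a weight $\rho>0$, depending only on $\Omega$ and $h$, such that
$\|\rho^{-1}\|_{L^4}\le C$ and, for every $z=Tf$,
\[
\|\rho^{-1}\nabla z\|\le C\|f\|,\qquad\|\rho\nabla(z-P_hz)\|\le Ch\|f\|.
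\]
\end{lemma}

\begin{proof}
For convex $\Omega$, take $\rho=1$ and use $H^2$ regularity and \eqref{interp}.
The nonconvex case is proved in the Appendix.
\end{proof}

By \eqref{dual} and Lemma \ref{rho},
\begin{equation}\label{AN}
\|v-P_hv\|\le Ch\|\rho^{-1}\nabla(v-v_h)\|
\qquad\forall v\in H^1_0(\Omega),\ v_h\in V_h.
\end{equation}
Taking $v=u=T(\lambda u)$ and $v_h=0$ gives $\delta\le Ch$. If
$u\in W^{2,4}(\Omega)$, we split the error as
\[
e=\eta-\theta+\xi,\qquad\eta=u-I_hu,\qquad\theta=P_h\eta=P_hu-I_hu.
\]
Then $\delta\le Ch\|\rho^{-1}\|_{L^4}\|\nabla\eta\|_{L^4}\le Ch^2$ and
$\|\theta\|\le\delta+\|\eta\|$. With Lemma \ref{eig} we obtain
\begin{equation}\label{second}
\delta+\|e\|+\|\theta\|+\|\nabla\xi\|\le Ch^2
\qquad\text{if }u\in W^{2,4}(\Omega).
\end{equation}

\subsection{Shape sensitivity formulas}

For a velocity field $\V$, put $A=(\dv\V)I-\D\V-\D\V^T$ and $\V_n=\V\cdot n$.
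The volume form of the Eulerian derivative and, for convex $\Omega$, its
boundary form are \cite{DZ,Henrot}
\begin{equation}\label{forms}
\lambda'(\V)_\Omega=(A\nabla u,\nabla u)-\lambda(\dv\V,u^2),\qquad
\lambda'(\V)_{\partial\Omega}
=-\int_{\partial\Omega}(\partial_nu)^2\,\V_n\,\mathrm{d}s.
\end{equation}
Replacing $(\lambda,u)$ by $(\lambda_h,u_h)$ defines $\lambda'(\V)_{\Omega,h}$
and $\lambda'(\V)_{\partial\Omega,h}$. We set
$\E(\V)=\lambda'(\V)_\Omega-\lambda'(\V)_{\Omega,h}$.

\section{\emph{A priori} error estimates for the approximate shape gradients}

\subsection{Simple eigenvalues}

We begin with the volume formula. For part (c) only, call $\Omega$
\emph{$H^{1+s}$-regular} if the solution $z\in H^1_0(\Omega)$ of
$-\Delta z=f-\dv F$ always satisfies
$\|z\|_{H^{1+s}}\le C(\|f\|+\|F\|_{H^s})$. This holds with $s=1$ on convex
domains, and for $1/2<s<\pi/\omega$ on a nonconvex polygon with largest angle
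$\omega$ \cite{Dauge,Grisvard}.

\begin{theorem}\label{volume}
Let $\lambda$ be simple, with $\Omega$ and the meshes as in Section 2.
\begin{enumerate}
\item[(a)] With no further assumption,
\[
ch\le\sup\{|\E(\V)|:\|\D\V\|_{L^\infty}\le1\}\le Ch.
\]
\item[(b)] If $u\in W^{2,4}(\Omega)$, then
$|\E(\V)|\le Ch^2\|\D\V\|_{H^1}$ for all $\V\in H^2(\Omega)^d$.
\item[(c)] If $\Omega$ is $H^{1+s}$-regular, $1/2<s\le1$, then
$|\E(\V)|\le Ch^{2s}\|\D\V\|_{W^{1,\infty}}$ for all
$\V\in W^{2,\infty}(\Omega)^d$.
\end{enumerate}
\end{theorem}

The following lemma takes the place of $W^{1,4}$ stability.

\begin{lemma}\label{quadratic}
If $u\in W^{2,4}(\Omega)$, then
$\int_\Omega|g|\,|\nabla e|^2\dx\le Ch^2\|g\|_{H^1}$ for all $g\in H^1(\Omega)$.
\end{lemma}

\begin{proof}
Apply a bounded extension operator and normalize, so that
$\|g\|_{H^1(\mathbb{R}^d)}=1$. Put $\tau=h^{1/3}$ and define $\sigma>0$ by
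\[
\sigma(x)^4=\tau^{-d}\int_{\mathbb{R}^d}\exp(-|x-y|/\tau)\,
\big(g^2+|\nabla g|^2\big)(y)\,\mathrm{d}y.
\]
Then $\|\sigma\|_{L^4}\le C$, $\sigma\le\tau^{-d/4}$ and
$|\nabla\sigma|\le\sigma/\tau$. So Lemma \ref{weighted} applies, and
$\sigma,\sigma'\le h^{-1}$. Taking $\zeta=\eta$ there and using \eqref{second},
\begin{equation}\label{sigmaest}
\|\sigma\nabla(\theta-\xi)\|\le C\|\sigma\|_{L^4}\|\nabla\eta\|_{L^4}
+Ch^{-1}\big(\|\theta\|+\|\nabla\xi\|\big)\le Ch.
\end{equation}

Next let $x\in K$, and let $g_B$ be the mean of $g$ over the ball
$B=B(x,\tau)\supset K$. The mean of $g^2+|\nabla g|^2$ over $B$ is at most
$C\sigma(x)^4$. The H\"older and Sobolev--Poincar\'e inequalities give
\[
\frac1{|K|}\int_K|g|
\le|g_B|+\Big(\frac{|B|}{|K|}\Big)^{1/6}
   \Big(\frac1{|B|}\int_B|g-g_B|^6\Big)^{1/6}
\le C\big(1+(\tau/h)^{d/6}\tau\big)\sigma(x)^2\le C\sigma(x)^2,
\]
because $d\le3$ and $\tau^3=h$. Since $\nabla(\theta-\xi)$ is constant on each
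element, \eqref{sigmaest} yields
\[
\int_\Omega|g|\,|\nabla e|^2\dx
\le2\|g\|\,\|\nabla\eta\|_{L^4}^2+C\|\sigma\nabla(\theta-\xi)\|^2
\le Ch^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{volume}]
Since $A$ is symmetric,
\[
\E(\V)=2(A\nabla u,\nabla e)-(A\nabla e,\nabla e)
-\big(\dv\V,\ \lambda e(u+u_h)+(\lambda-\lambda_h)u_h^2\big).
\]
The functions $u$ and $u_h$ are bounded in $H^1\subset L^4$, so Lemma \ref{eig}
gives
\begin{equation}\label{master}
|\E(\V)|\le2|(A\nabla u,\nabla e)|+C\int_\Omega|\D\V|\,|\nabla e|^2\dx
+C\delta\|\D\V\|_{L^4}.
\end{equation}

\emph{Part (b).} The last two terms of \eqref{master} are at most
$Ch^2\|\D\V\|_{H^1}$, by Lemma \ref{quadratic} and \eqref{second}. In the first
we integrate by parts, using $e\in H^1_0$ and $W^{2,4}\subset W^{1,\infty}$:
\[
|(A\nabla u,\nabla e)|
\le C\big(\|\D A\|\,\|\nabla u\|_{L^\infty}
+\|A\|_{L^4}\|\D^2u\|_{L^4}\big)\|e\|\le Ch^2\|\D\V\|_{H^1}.
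\]

\emph{Upper bound in (a).} By Lemma \ref{eig}, \eqref{master} implies
\begin{equation}\label{master2}
|\E(\V)|\le2|(A\nabla u,\nabla(u-P_hu))|+C\delta\|\D\V\|_{L^\infty}.
\end{equation}
Here $\delta\le Ch$, and by Lemma \ref{rho} the first term is at most
\[
2\|A\|_{L^\infty}\|\rho^{-1}\nabla u\|\,\|\rho\nabla(u-P_hu)\|
\le Ch\|\D\V\|_{L^\infty}.
\]

\emph{Part (c).} Let $z,f,F$ be as in the definition of regularity. The
standard bound $\|\nabla(v-P_hv)\|\le Ch^s\|v\|_{H^{1+s}}$ \cite{BS}, applied
to $z$ and $u$, gives
\[
|(f,u-P_hu)+(F,\nabla(u-P_hu))|=|(\nabla(z-P_hz),\nabla(u-P_hu))|
\le Ch^{2s}(\|f\|+\|F\|_{H^s}).
\]
The choice $F=0$ shows $\delta\le Ch^{2s}$. The choice $f=0$, $F=A\nabla u$
bounds the first term of \eqref{master2}, since
$\|A\nabla u\|_{H^s}\le C\|A\|_{W^{1,\infty}}\|u\|_{H^{1+s}}$.

\emph{Lower bound in (a).} The function $u^2$ is smooth and nonconstant in
$\Omega$. Choose a ball $B\Subset\Omega$ and a unit vector $\nu$ with
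$\nu\cdot\nabla(u^2)\ge c$ on $B$. Fix a smooth nonzero function $b\ge0$ with
compact support inside the reference simplex, let $b_K$ be its affine copy on
$K$, and put
\[
\V=h\,\nu\sum_{K\subset B}b_K,\qquad\text{so that}\quad
h^{-1}\|\V\|_{L^\infty}+\|\D\V\|_{L^\infty}\le C.
\]
As $\V$ has compact support, integration by parts gives
$\lambda'(\V)_\Omega=2(\Delta u+\lambda u,\V\cdot\nabla u)=0$. On each element,
$\nabla u_h$ is constant and $A$ has mean zero. Hence
$(A\nabla u_h,\nabla u_h)=0$ and
\[
-\E(\V)=\lambda_h\int_\Omega\V\cdot\nabla(u_h^2)\dx
=\lambda_h\int_\Omega\V\cdot\nabla(u^2)\dx+o(h)\ge ch.
\]
Here we used that $\nabla(u_h^2)\to\nabla(u^2)$ in $L^1$, and that the elements
in $B$ fill at least half of $B$.
\end{proof}

\begin{remark}\label{rem}
By (a), estimate \eqref{ZH1} holds exactly when $s\le1/2$. For example, it
fails with $s=1$ for the first eigenvalue of a square. The faulty step is in
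\cite[(35)]{ZH}, which treats multiplication by an $L^\infty$ function as a
bounded operation on $H^s$.

Part (b) gives \eqref{ZH2}. The symbol $|\V|_{H^2}$ printed in \cite{ZH} must
include first derivatives, since $\V(x)=x$ has
$\E(\V)=2(\lambda_h-\lambda)$, which is positive for the first eigenvalue.
The bounds in \cite{ZH} also display one Sobolev seminorm of $u$, while their
proofs absorb $\lambda$ and further norms of $u$ into $C$. These are all fixed
positive numbers, and we absorb them all.
\end{remark}

We turn to the boundary formula.

\begin{theorem}\label{boundary}
Let $\lambda$ be simple, let the polygon or polyhedron $\Omega$ be convex, and
let $u\in W^{2,\infty}(\Omega)$. Then $\|\partial_ne\|_{\partial\Omega}\le Ch$
and
\[
|\lambda'(\V)_{\partial\Omega}-\lambda'(\V)_{\partial\Omega,h}|
\le Ch\|\V_n\|_{L^\infty(\partial\Omega)}.
\]
\end{theorem}

\begin{proof}
Fix a face $\Gamma$ of $\Omega$ (a side if $d=2$), and let $S$ be the union of
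the elements with a facet in $\Gamma$. Let $\sigma$ be $h$ plus the distance to
the hyperplane of $\Gamma$. By convexity $\sigma$ is affine on $\Omega$.
Moreover $|\nabla\sigma|=1$, $\sigma\le2h$ on $S$, $|S|\le Ch$ and
$\|\sigma^{-1}\|\le Ch^{-1/2}$.

Let $f$ vanish outside $S$, with $\|f\|=1$, and put $z=Tf$. Poincar\'e's
inequality across the strip $\{\sigma\le2h\}$ gives
$\|\nabla z\|^2\le\|z\|_S\le Ch\|\nabla z\|$. Therefore
$-\Delta(\sigma z)=\sigma f-2\nabla\sigma\cdot\nabla z$ has norm at most $Ch$,
and $H^2$ regularity yields
\[
\|\D^2z\|\le C,\qquad
\|\sigma\D^2z\|\le\|\D^2(\sigma z)\|+2\|\nabla z\|\le Ch.
\]
Let $\zeta=z-I_hz$, so that $z-P_hz=\zeta-P_h\zeta$. By \eqref{interp}, and by
\eqref{AN} with $\rho=1$, we have $\|\sigma\nabla\zeta\|\le Ch^2$ and
$\|P_h\zeta\|\le\|\zeta\|+\|z-P_hz\|\le Ch^2$. Lemma \ref{weighted} now gives
$\|\sigma\nabla(z-P_hz)\|\le Ch^2$. By \eqref{dual},
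\[
|(f,u-P_hu)|\le\|\sigma\nabla(z-P_hz)\|\,\|\sigma^{-1}\|\,
\|\nabla\eta\|_{L^\infty}\le Ch^{5/2}.
\]

It follows that $\|\theta\|_S\le\|u-P_hu\|_S+\|\eta\|_S\le Ch^{5/2}$. By
\eqref{inverse} and \eqref{second}, $\|\nabla(\theta-\xi)\|_S\le Ch^{3/2}$.
This gradient is constant on each element, so
\[
\|\partial_ne\|_\Gamma\le C\|\nabla\eta\|_{L^\infty}
+Ch^{-1/2}\|\nabla(\theta-\xi)\|_S\le Ch.
\]
Sum over the faces, and apply the Cauchy--Schwarz inequality to
$(\partial_nu)^2-(\partial_nu_h)^2=\partial_ne\,(2\partial_nu-\partial_ne)$.
\end{proof}

\subsection{Multiple eigenvalues}\label{multiple}

Let $W$ be the eigenspace of a multiple eigenvalue $\lambda$, and let $W_h$ be
the span of the discrete eigenfunctions with the same indices. For fixed
$\lambda$ and $\V$, each formula in \eqref{forms} is a quadratic form $q$ in
$u$. Theorem 3.7 of \cite{ZH} compares the eigenvalues of $q$ on $W$ and on
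$W_h$, relative to the $L^2$ inner product.

\begin{corollary}
The differences between these ordered eigenvalues satisfy each upper bound of
Theorem \ref{volume} (for the volume form) and Theorem \ref{boundary} (for the
boundary form), provided that $\Omega$ and all $u\in W$ meet the convexity and
regularity assumptions of that bound.
\end{corollary}

\begin{proof}
Redefine $\delta$ as the maximum of $\|u-P_hu\|$ over unit vectors $u\in W$.
By \eqref{coef} and Bessel's inequality, the $L^2$ projection $Q:W\to W_h$
moves unit vectors by at most $C\delta$. Its singular values are thus
$1+O(\delta)$, so its polar factor $U:W\to W_h$ is an isometry with the same
property. For $u=U^{-1}u_{j,h}$, the rest of the proof of Lemma \ref{eig} gives
$\|\nabla(P_hu-Uu)\|\le C\delta$. By linearity this holds for all unit
$u\in W$. So the pair $(\lambda_h,u_h):=(\lambda,Uu)\in\mathbb{R}\times V_h$
satisfies the conclusion of Lemma \ref{eig}, which is the only property of that
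pair used in the upper bounds. These bounds therefore hold for $q(u)-q(Uu)$,
uniformly over unit $u\in W$. The min-max principle completes the proof.
\end{proof}

\section{Conclusions}

The convergence of finite element shape gradients of Dirichlet eigenvalues on
polygons and polyhedra can be proved without $W^{1,p}$ stability of the Ritz
projection. One weighted energy inequality gives second order for the volume
formula when $u\in W^{2,4}$ and $\V\in H^2$, and first order for the boundary
formula when $\Omega$ is convex and $u\in W^{2,\infty}$. The advantage of the
volume formula depends on the smoothness of the field: for a simple eigenvalue,
its worst error over Lipschitz fields is of first order.

\appendix
\section{Proof of Lemma \ref{rho} on nonconvex domains}

Let $r$ be the distance to the vertices of $\Omega$ if $d=2$, and to its edges
if $d=3$. Put $r_h=r+h$. In place of $H^2$ regularity we use the classical
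weighted regularity theorem (\cite{Kondratev} for $d=2$, \cite{BCD,MR} for
$d=3$). It provides $a_0\in(1/2,1]$ such that, for $0<a<a_0$ and $z=Tf$,
\begin{equation}\label{kond}
\|r^{-a}\nabla z\|+\|r^{1-a}\D^2z\|\le C\|r^{1-a}f\|.
\end{equation}
One may take for $a_0$ the least of $1$, the numbers $\pi/\omega$ for the
interior or dihedral angles $\omega<2\pi$, and, if $d=3$, the numbers $1/2+\mu$
for the first vertex exponents $\mu>0$.

Let $\zeta$ be $z$ minus its Scott--Zhang interpolant in $V_h$. With $K'$ the
patch of elements meeting $K$, we have \cite{SZ}
\[
h^{-1}\|\zeta\|_K+\|\nabla\zeta\|_K
\le C\min\{\|\nabla z\|_{K'},\ h\|\D^2z\|_{K'}\}.
\]
If $r\ge h$ on $K'$, then $\max_Kr_h\le C\min_{K'}r$ and we use the second
bound. Otherwise $r\le4h$ on $K'$ and we use the first. Summing and applying
\eqref{kond} gives
\begin{equation}\label{sz}
\|r_h^{1-a}\nabla\zeta\|+\|r_h^{-a}\zeta\|\le Ch\|r^{1-a}f\|,
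\quad\text{hence}\quad
\|\nabla(z-P_hz)\|\le\|\nabla\zeta\|\le Ch^a\|r^{1-a}f\|.
\end{equation}

Now fix $a\in(1/2,a_0)$ and set $\rho=r_h^{1-a}$. Then
$\rho^{-1}\le r^{a-1}\le Cr^{-a}$, and $r^{a-1}\in L^4(\Omega)$ because
$4(1-a)<2$. Together with \eqref{kond}, this proves the two bounds involving
$\rho^{-1}$.

For the last bound, let $\|f\|=1$, $w=z-P_hz$ and $y=T(r_h^{-2a}w)$. Apply the
second estimate of \eqref{sz} to $y$ with exponent $1-a$, and to $z$ with
exponent $a$. By \eqref{dual},
\[
\|r_h^{-a}w\|^2=(\nabla(y-P_hy),\nabla w)\le Ch^{1-a}\|r_h^{-a}w\|\,h^a,
\]
so $\|r_h^{-a}w\|\le Ch$. Finally, $h|\nabla\rho|\le\rho$,
$\rho'\le2r_h^{-a}$ and $P_h\zeta=\zeta-w$. Lemma \ref{weighted} and \eqref{sz}
give
\[
\|\rho\nabla w\|\le C\|\rho\nabla\zeta\|+C\|r_h^{-a}(\zeta-w)\|\le Ch,
\]
as required.\qed

\end{document}
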